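# Multistage Stochastic Decomposition with Fewer Sample Paths than Nodes: The Optimal Rate for a Fixed Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theorem of Sen and Zhou for multistage stochastic decomposition states that an optimal first-stage decision can be learned, in the limit, from independent sample paths of a finite scenario tree. We determine how many paths are needed. Consider convex programs with $T\ge2$ arbitrarily dependent random stages, at most $N$ non-terminal nodes, decision sets of diameter at most $D$ in any dimension, and $L$-Lipschitz value functions. The bounds $N,L,D$ are known, but the tree and its probabilities are not. For fixed $T$, large $N$ and small $\varepsilon$, the worst-case number of paths needed for an $\varepsilon LD$-optimal first-stage decision, with probability $3/4$, is

$$\min\left\{\frac{N}{\varepsilon^{2}},\ \frac{N}{\varepsilon^{2T}\ln N}\right\}$$

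up to factors depending only on $T$. The lower bound already holds for linear programs. The upper bound is attained by a sequence of decisions that is also asymptotically optimal with probability one. At fixed accuracy and horizon, it therefore suffices to observe a vanishing fraction of the $N$ nodes.

**Keywords:** multi-stage stochastic programming, stochastic decomposition, sample paths, minimax sample complexity

## 1 Introduction

Planning models in energy, finance and production often describe uncertainty through simulated or recorded trajectories. The trajectories may be strongly dependent over time, their probabilities are usually unknown, and it may be impossible to restart the process from a chosen history. The multistage stochastic decomposition (MSD) algorithm of Sen and Zhou (2014) was designed for such data. Their main result (Theorem 4.5 in the 2012 manuscript) concerns linear programs with fixed and complete recourse on a finite tree. It states that the limiting first-stage decision is optimal with probability one. It gives no rate.

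Other convergence results fall into three groups.

a) *Cutting-plane methods.* Girardeau, Leclère and Philpott (2015) and Guigues (2016) prove asymptotic convergence on trees with known probabilities. Gangammanavar and Sen (2021) allow unknown probabilities under stagewise independence. The iteration bounds of Lan (2022) and Leclère (2026) concern stagewise independent models.

b) *Conditional sampling.* If one can sample from any chosen history, about $\varepsilon^{-2T}$ scenarios suffice regardless of the size of the tree (Shapiro 2006, Lan and Zhou 2021). Zhang and Jaillet (2025) and Şen, Hu and Kuhn (2026) obtain further bounds for related models. This access is stronger than independent paths provide.

c) *Learning from trajectories.* Bertsimas and Villalobos Carballo (2023) prove asymptotic optimality among continuous decision rules. Park and Hanasusanto (2025) obtain rates for Markov data under regularity conditions.

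For a general tree with $N$ non-terminal nodes, standard stochastic approximation arguments give a bound of order $N/\varepsilon^2$ (Lemma 4.4). The sample mean problem that MSD approximates can require that many paths (Section 4.8). It is natural to expect that nothing better is possible, because a node seen only once appears to have a deterministic future.

We show that this expectation is false, and we find the correct order. For convex programs with bounded decisions and Lipschitz value functions, and for fixed $T\ge2$, large $N$ and small relative error $\varepsilon$, the order is $\min\{N\varepsilon^{-2},\,N\varepsilon^{-2T}/\ln N\}$. We know of no earlier bound in this model that is sublinear in $N$, and of no matching lower bound.

The gain of a logarithm has precedents in estimating properties of discrete distributions (Valiant and Valiant 2011, Wu and Yang 2016, Orlitsky, Suresh and Wu 2016), a subject that goes back to Good and Toulmin (1956). From that work we borrow signed functions of Poisson counts and lower bounds by moment matching. Here the signed weights serve to imitate conditional sampling inside a nested optimization problem. The lower bound combines moment matching with a recursive coding construction that produces the exponent $2T$.

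Section 2 states the model, and Section 3 describes the algorithm. Section 4 proves both bounds, ending with the main result, Theorem 4.7. Section 5 concludes.

## 2 Multi-Stage Stochastic Programming Models

The stages are $t=0,\dots,T$, with $T\ge 2$. The scenario tree is finite, and all its leaves belong to stage $T$. We use the following conventions.

a) The root is $0$. A node $n$ has stage $t(n)$, parent $n-$ and set of children $\mathbb C_n$.

b) The probability of reaching $n$ is $P_n>0$, and $p_n=P_n/P_{n-}$.

c) The decision $y_n$ lies in a nonempty compact convex subset $Y_n$ of a Euclidean space.

d) The cost $c_n(y_{n-},y_n)$ is proper, convex and lower semicontinuous. Constraints are expressed by the value $+\infty$. The root cost $c_0$ depends only on $y_0$.

The value functions are

$$(1)\qquad h_n(x)=\min_{y\in Y_n}\{c_n(x,y)+H_n(y)\},\qquad H_n=\sum_{n'\in\mathbb C_n}p_{n'}h_{n'},$$

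with $H_n=0$ at leaves. They are convex. The first-stage problem is

$$(2)\qquad F^*=\min_{y\in Y_0}F(y),\qquad F=c_0+H_0 .$$

We make three assumptions, with $N$, $D$ and $L$ known.

A1) There are at most $N$ non-terminal nodes.

A2) Every $Y_n$ has diameter at most $D$.

A3) For $n\ne0$, the function $h_n$ is finite and $L$-Lipschitz on $Y_{n-}$.

The dimensions, the number of leaves and the dependence between stages are unrestricted. Fixed recourse is not required.

The linear model of Sen and Zhou is a special case. Let $y_n$ be the state–control pair, and include the dynamics and constraints in $c_n$. Starting from their compact first-stage set, choose each $Y_n$ to be a polytope of reachable pairs that contains an optimal response to every point of $Y_{n-}$. The value functions are then unchanged, finite and polyhedral on these sets, so A2 and A3 hold for some $D$ and $L$.

A *sample path* is a random path from the root to a leaf. It reveals its nodes and their data $(Y_n,c_n)$. A *rule* maps $K$ independent sample paths, possibly with randomization, to a point $\hat y\in Y_0$. Let $K^*(T,N,\varepsilon)$ be the least $K$ for which some rule satisfies

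$$(3)\qquad \Pr\{F(\hat y)-F^*\le\varepsilon LD\}\ge 3/4$$

on every instance obeying A1–A3. By rescaling, $K^*$ does not depend on $L$ or $D$.

## 3 The Signed SD Algorithm

The algorithm has one integer parameter $m$. Put

$$(4)\qquad Q=2m^{T-1},\quad r=\Big\lfloor\frac{\ln N}{44Q}\Big\rfloor,\quad R=\lceil N^{1/5}\rceil,\quad \bar L=N^{1/20}L,\quad \rho=\frac{2\bar L\sqrt R}{D}.$$

We call $m$ *admissible* if $m\ge144$ and $r\ge1$. Here is an outline.

---

1. **Collect sample paths.** Sort them into $m$ lists at each node. Choose $x^0\in Y_0$, and perform steps 2–4 for $k=1,\dots,R$.

2. **Grow a signed subtree.** Query the lists to obtain a small subtree $\tau_k$ and a real weight $W_k$.

3. **Form a cut.** Solve the problem on $\tau_k$ to obtain a subgradient $g_k$ at $x^{k-1}$.

4. **Update the incumbent.** Obtain $x^k$ from a regularized master problem with slope $W_kg_k$.

The output is $\bar x=R^{-1}\sum_{k=1}^R x^k$.

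---

### 3.1 Collect sample paths

For each $1\le t\le T-1$ and $1\le i\le m$, draw an independent pool of paths whose size is Poisson with mean $N/r$. For a node $n$ of stage $t$, *list* $(n,i)$ records the children taken by those paths of pool $(t,i)$ that pass through $n$.

By Poisson splitting, all the lists are independent. List $(n,i)$ has Poisson length with mean $NP_n/r$. Given its length, its entries are independent with law $(p_{n'})_{n'\in\mathbb C_n}$.

Step 2 uses $R$ further paths. If the total would exceed $2TmN/r$, the algorithm stops and returns $x^0$.

### 3.2 Grow a signed subtree

The Laguerre polynomials $\mathcal L_j(s)=\sum_i\binom ji(-s)^i/i!$ are orthonormal for the measure $e^{-s}ds$ on $[0,\infty)$. Define

$$(5)\qquad A(s)=\sum_{j=0}^{r-1}\mathcal L_j(s),\qquad w(X)=\frac1r\sum_{i=0}^{X-1}(A^2)^{(i)}(0)\quad (X=0,1,2,\dots).$$

A *query* to a list with $X$ remaining entries works as follows. Put $\Gamma=|w(X)|+|1-w(X)|$.

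- With probability $|w(X)|/\Gamma$ it *succeeds*. It removes and returns the first entry, and its *factor* is $\Gamma\operatorname{sign}w(X)$.
- Otherwise it *fails*, and its factor is $\Gamma\operatorname{sign}(1-w(X))$.

Since $w(0)=0$, a query to an empty list always fails.

Start from the stage-1 node $v$ of a fresh path. To *expand* a non-terminal node, query each of its $m$ lists once, and then expand each distinct non-terminal child returned. Let $\tau_k$ record $v$ and all query outcomes in the expansion of $v$. Let $W_k$ be the product of the factors. The number of queries is at most $m+\dots+m^{T-1}\le Q$.

### 3.3 Form a cut

On a subtree $\tau$, define backwards

$$(6)\qquad \hat h_n(x)=\min_{y\in Y_n}\{c_n(x,y)+\hat H_n(y)\}.$$

Here $\hat H_n$ is the average of $\hat h_{n'}$ over the children returned at $n$, counted with multiplicity. If none was returned, $\hat H_n=0$. By A3 and induction, these functions are finite. As in Zhang and Sun (2022), we pass to a Lipschitz envelope:

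$$(7)\qquad G_\tau(x)=\min_{x'\in Y_0}\{\hat h_v(x')+L\|x-x'\|\}.$$

This function is convex and $L$-Lipschitz on the whole space. Choose $g_k\in\partial G_{\tau_k}(x^{k-1})$ by a fixed rule. This requires one convex program on fewer than $\ln N$ nodes. The signed weight does not enter that program.

### 3.4 Update the incumbent

Set

$$(8)\qquad x^k=\operatorname*{argmin}_{x\in Y_0}\Big\{c_0(x)+W_k\,g_k^\top x+\frac\rho2\|x-x^{k-1}\|^2\Big\}.$$

### 3.5 Switch to single paths for large samples

When paths are plentiful we use a stochastic proximal point iteration (see Bianchi 2016), which we call the *pathwise method*. Each non-terminal node stores a visit count $\kappa_n$, initially zero, and a center $z_n$, initially the least-norm point of $Y_n$.

In iteration $k$, draw a path $\omega$, increment its counts, and put $\rho_n=(3L/D)\sqrt{\kappa_n}$. Let $f_\omega(y)$ be the sum of the costs $c_n$ along $\omega$. Choose $y^k$ to minimize

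$$(9)\qquad f_\omega(y)+\sum_{n\in\omega,\ t(n)<T}\frac{\rho_n}{2}\|y_n-z_n\|^2\qquad\text{over }y_n\in Y_n,\ n\in\omega.$$

Then set $z_n\leftarrow y^k_n$ along $\omega$. After $K$ paths the output is $\bar y^K=K^{-1}\sum_{k\le K}y_0^k$.

## 4 Convergence and Its Optimal Rate

Lemma 4.1 shows that a signed query behaves, in expectation, like a conditional sampler that sometimes fails. Lemma 4.2 bounds the effect of those failures. Together they give Theorem 4.3, and Lemma 4.4 covers large samples. Lemmas 4.5 and 4.6 supply the hard instances for the main theorem.

### 4.1 Lemma for Signed Weights

*Let $r\ge1$. Then $w(X)=1$ for $X\ge2r$, and every factor has absolute value at most $9^r$. If $X$ is Poisson with mean $\lambda$, then $u(\lambda)=E\,w(X)$ satisfies*

$$\tfrac1{11}\min\{1,r\lambda\}\le u(\lambda)\le1 .$$

**Proof.** Every polynomial $f$ satisfies $\sum_i f^{(i)}(0)=\int_0^\infty e^{-s}f(s)\,ds$. For $f=A^2$, which has degree $2r-2$, this integral equals $r$ by orthonormality. This proves the first claim.

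We have $A^{(i)}(0)=(-1)^i\binom r{i+1}$. The Leibniz rule and $\binom{i+j}{i}\le2^{i+j}$ give

$$|w(X)|\le\Big(\sum_i2^i\binom r{i+1}\Big)^2\le 9^r/4 .$$

Hence $\Gamma\le1+9^r/2\le9^r$.

Finally, $u(0)=0$ and

$$u'(\lambda)=e^{-\lambda}\sum_{j\ge0}\big(w(j+1)-w(j)\big)\frac{\lambda^j}{j!}=\frac{e^{-\lambda}A(\lambda)^2}{r}.$$

Thus $u$ increases from $0$ to $1$. For $0\le s\le1/r$ and $j<r$, the terms of $\mathcal L_j(s)$ alternate in sign and decrease in size, so $\mathcal L_j(s)\ge1-j/r$. On this interval, therefore, $A(s)\ge r/2$ and $u'(s)\ge r/(4e)\ge r/11$. ■

Now fix numbers $u_n$ with

$$(10)\qquad \tfrac1{11}\min\{1,NP_n\}\le u_n\le1 .$$

Let $E^\circ$ denote expectation for the following ordinary random subtree. Its first node $v$ has law $(p_v)$, and nodes are expanded as in Section 3.2. However, each query at $n$ independently returns $n'$ with probability $u_np_{n'}$ and fails with probability $1-u_n$.

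For the analysis, we set $\hat H_n=\min_{Y_n}H_n$ instead of $0$ when all queries at $n$ fail. This changes each $G_\tau$ by an additive constant, so its subgradients are unaffected.

### 4.2 Lemma for Subtree Approximation

*Under A1–A3 and (10), the function $\bar G=E^\circ G_\tau$ satisfies*

$$H_0-\frac{5TLD}{\sqrt m}\le\bar G\le H_0\quad\text{on }Y_0 .$$

**Proof.** Inserting a minimizer of (1) into (6) gives $E^\circ\hat h_n\le h_n$ by backward induction. Here the expectation refers to an expansion started at $n$. Since $G_\tau\le\hat h_v$ on $Y_0$, the upper bound follows.

Let $J_n\sim\mathrm{Bin}(m,u_n)$ be the number of successes at $n$. Put $\eta_n=0$ at leaves, and otherwise

$$\eta_n=LD\,E\big[\max(J_n,1)^{-1/2}\big]+\sum_{n'\in\mathbb C_n}p_{n'}\eta_{n'}.$$

We claim that for $n\neq0$ and every nonrandom affine function $\ell\le h_n$ on $Y_{n-}$,

$$(11)\qquad E^\circ\max_{Y_{n-}}(\ell-\hat h_n)\le\eta_n .$$

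At leaves $\hat h_n=h_n$, so this holds. Suppose it holds at the children of $n$. Define

$$\psi(y)=\min_{x\in Y_{n-}}\{c_n(x,y)-\ell(x)\}$$

on $Y_n$, and $\psi=+\infty$ elsewhere. This function is proper, convex and lower semicontinuous, and $\psi+H_n\ge0$ on $Y_n$. Let $y^\circ$ minimize $\psi+H_n$.

Extend each $h_{n'}$ to a convex $L$-Lipschitz function on the whole space. The subdifferential sum rule then gives tangents $\ell_{n'}$ to $h_{n'}$ at $y^\circ$, with slopes of norm at most $L$, such that $y^\circ$ also minimizes $\psi+\bar\ell$, where $\bar\ell=\sum p_{n'}\ell_{n'}$. Thus $\psi+\bar\ell\ge0$, and

$$\max_{Y_{n-}}(\ell-\hat h_n)=\max_{Y_n}(-\psi-\hat H_n)\le\max_{Y_n}(\bar\ell-\hat H_n).$$

If $J_n=0$, the right side is at most $\max H_n-\min H_n\le LD$. If $J_n=J\ge1$ and the returned children are $n_1,\dots,n_J$, it is at most

$$\max_{Y_n}\Big(\bar\ell-\frac1J\sum_i\ell_{n_i}\Big)+\frac1J\sum_i\max_{Y_n}(\ell_{n_i}-\hat h_{n_i}).$$

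Given $J$, the $n_i$ are independent with law $(p_{n'})$. The affine function in the first term has mean zero at $y^\circ$, and its slope has expected norm at most $L/\sqrt J$. So the first term has expectation at most $LD/\sqrt J$. By induction, the second has expectation at most $\sum p_{n'}\eta_{n'}$. This last step uses only linearity of expectation, so repeated children cause no difficulty. This proves (11).

Given $x\in Y_0$, take $\ell$ tangent to $h_v$ at $x$, with slope of norm at most $L$. By (7),

$$G_\tau(x)\ge h_v(x)-\max_{Y_0}(\ell-\hat h_v).$$

Hence $\bar G(x)\ge H_0(x)-\sum_vp_v\eta_v$.

Finally, $E[1/\max(J_n,1)]\le2E[1/(J_n+1)]\le2/(mu_n)$. Jensen's inequality and (10) give

$$\sum_vp_v\eta_v\le LD\sqrt{\frac{22}m}\sum_{1\le t(n)<T}\frac{P_n}{\sqrt{\min\{1,NP_n\}}}\le LD\sqrt{\frac{22}m}\sum_{1\le t(n)<T}\Big(P_n+\frac1N\Big).$$

The last sum is at most $T$. ■

### 4.3 Theorem for Small Samples

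*Suppose A1–A3 hold and $m$ is admissible. Then signed SD uses at most $352\,T m^TN/\ln N$ paths. With probability at least $1-3N^{-1/40}\ge 3/4$,*

$$F(\bar x)-F^*\le 6TLD/\sqrt m .$$

**Proof.** Since $r\ge\ln N/(88Q)$, the limit $2TmN/r$ in Section 3.1 gives the stated number of paths. Admissibility implies $\ln N>10^4$ and $T,m,Q,r\le\ln N$. We use these facts in the numerical estimates below.

*An ideal run.* Call a node *heavy* if $P_n>N^{-1/2}$, and *light* otherwise. In the ideal run there is no limit on the number of paths, and queries are answered as follows.

- At a heavy node, a query returns a fresh random child with factor $1$.
- At a light node, a query is applied to a fresh independent copy of the original list.

The pairs $(\tau_k,W_k)$ are then independent and identically distributed.

Put $u_n=1$ at heavy nodes and $u_n=u(NP_n/r)$ at light nodes. Lemma 4.1 gives (10). For one query at $n$,

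$$E[\text{factor}\cdot\mathbf 1\{\text{returns }n'\}]=u_np_{n'},\qquad E[\text{factor}\cdot\mathbf 1\{\text{fails}\}]=1-u_n .$$

Multiplying these identities along a sequence of outcomes shows that $E[W_k\varphi(\tau_k)]=E^\circ\varphi(\tau)$ for every function $\varphi$. Consequently the conditional mean $\bar g_k$ of $W_kg_k$, given the earlier iterations, belongs to $\partial\bar G(x^{k-1})$. Also $\|W_kg_k\|\le9^{rQ}L\le\bar L$.

Let $x^*$ minimize $\bar F=c_0+\bar G$ on $Y_0$, and put $\Delta_k=\|x^k-x^{k-1}\|$. Optimality in (8) gives

$$c_0(x^k)-c_0(x^*)+W_kg_k^\top(x^k-x^*)\le\frac\rho2\big(\|x^{k-1}-x^*\|^2-\|x^k-x^*\|^2-\Delta_k^2\big).$$

Moreover $\bar G(x^k)-\bar G(x^*)\le\bar g_k^\top(x^{k-1}-x^*)+L\Delta_k$. Add these inequalities, use $2\bar L\Delta_k-\rho\Delta_k^2/2\le2\bar L^2/\rho$, take expectations and average over $k$. By convexity,

$$E[\bar F(\bar x)-\bar F(x^*)]\le\frac{\rho D^2}{2R}+\frac{2\bar L^2}\rho=\frac{2\bar LD}{\sqrt R}\le2LD\,N^{-1/20}.$$

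By Markov's inequality, with probability at least $1-2N^{-1/40}$ this gap is at most $LDN^{-1/40}\le LD/\sqrt m$. In that event Lemma 4.2 yields $F(\bar x)-F^*\le(5T+1)LD/\sqrt m$.

*Coupling with the actual run.* View each list as an initial segment of an infinite sequence of independent children. Let the ideal run read these sequences in order at heavy nodes. At a light node, let it use the actual lists for the first expansion and fresh copies afterwards. Give both runs the same stage-1 nodes and the same coin tosses. The runs then agree unless one of the following occurs.

(i) *The limit on the number of paths is exceeded.* The total pool size is Poisson with mean $\mu=(T-1)mN/r$, and the limit is at least $2\mu+R$. By Chebyshev's inequality, this event has probability at most $1/\mu$.

(ii) *Some list at a heavy node initially has fewer than $2r+R$ entries.* Otherwise each of its at most $R$ queries sees $w(X)=1$. Its mean length is at least $\sqrt N/r\ge2(2r+R)$. The Chernoff bound shows that this event has probability at most $Nm\exp(-\sqrt N/(8r))$.

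(iii) *The ideal run expands a light node in two iterations.* A query returns $n'$ with probability at most $p_{n'}$. Hence $n$ occurs in a given subtree with probability at most $m^{t(n)-1}P_n\le QP_n$. This event therefore has probability at most

$$\binom R2Q^2\sum_{n\text{ light},\ t(n)<T}P_n^2\le R^2Q^2T\,N^{-1/2}.$$

Each of the three bounds is at most $N^{-1/20}$, and $3N^{-1/20}\le N^{-1/40}$. ■

The next lemma uses standard tools: the analysis of online proximal steps (compare Zinkevich 2003) and martingale penalties built from value functions (Brown, Smith and Sun 2010). We include it for completeness.

### 4.4 Lemma for Large Samples

*Under A1–A3, for each $K$ the pathwise method satisfies*

$$F(\bar y^K)-F^*\le7LD\sqrt{TN/K}$$

*with probability at least $3/4$. Moreover $F(\bar y^K)\to F^*$ with probability one.*

**Proof.** For $n\ne0$ put $e_n=h_n-H_{n-}$. These functions are $2L$-Lipschitz, and their conditional mean given the parent is zero. Summing $c_n+H_n\ge h_n$ along a path gives

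$$(12)\qquad f_\omega(y)\ge F(y_0)+\sum_{n\in\omega\setminus\{0\}}e_n(y_{n-}).$$

Equality holds for the policy $y^*$ formed from successive minimizers in (2) and (1).

In iteration $k$, let $z_n$ denote the centers before the update, and put

$$\xi_k=\sum_{n\in\omega\setminus\{0\}}[e_n(y^*_{n-})-e_n(z_{n-})].$$

The $\xi_k$ are martingale differences bounded by $2TLD$. Optimality in (9) gives

$$f_\omega(y^k)-f_\omega(y^*)\le\sum_n\frac{\rho_n}2\big(\|z_n-y_n^*\|^2-\|y_n^k-y_n^*\|^2-\|y_n^k-z_n\|^2\big),$$

where the sum is over the non-terminal nodes of $\omega$. Combine this with (12) and $2Ls-\rho_ns^2/2\le2L^2/\rho_n$ to obtain

$$F(y_0^k)-F^*\le\xi_k+\sum_n\Big[\frac{\rho_n}2\big(\|z_n-y_n^*\|^2-\|y_n^k-y_n^*\|^2\big)+\frac{2L^2}{\rho_n}\Big].$$

Sum over $k\le K$. Because $\rho_n$ increases, a node visited $\kappa_n$ times contributes at most $(\frac32+\frac43)LD\sqrt{\kappa_n}$. Since $\sum_n\kappa_n=TK$, we have $\sum_n\sqrt{\kappa_n}\le\sqrt{TNK}$. By convexity and Azuma's inequality, with probability at least $1-\beta$,

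$$F(\bar y^K)-F^*\le3LD\sqrt{TN/K}+2TLD\sqrt{2\ln(1/\beta)/K}.$$

For the first claim take $\beta=1/4$ and use $T\le N$. For the second take $\beta=K^{-2}$ and apply the Borel–Cantelli lemma. ■

We turn to the lower bound. The next construction hides a bit in the coset of a linear code, as in Ozarow and Wyner (1984), and repeats this at every stage. Feldman (2016) used codes in lower bounds for static stochastic convex optimization.

### 4.5 Lemma for Hidden Types

*Let $b_1,\dots,b_{T-1}$ be positive integers with $b_t\le b:=b_{T-1}$. Put*

$$q=\prod_{t=1}^{T-1}\big(\lfloor b_t/10\rfloor+1\big).$$

*There exist $\delta\ge20^{-(T-1)}/\sqrt{2b}$ and, for each type $\sigma\in\{0,1\}$, a random linear program on stages $1,\dots,T$, called a block, with the following properties.*

*a) It satisfies A2 and A3 with $D=L=1$. Its number $\nu$ of non-terminal nodes is nonrandom, and $\nu\le2^{T-1}\prod_{t\le T-2}b_t$.*

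*b) Its value at the first-stage decision $x\in[0,1]$ is $\delta\sigma x$.*

*c) The joint law of fewer than $q$ sample paths from the block does not depend on $\sigma$.*

**Proof.** *Codes.* For each $t$, take a maximal linear subspace of $\mathbb F_2^{b_t}$ whose nonzero words have weight greater than $b_t/10$. Let $\mathcal C_t$ be its dual code. Any $\lfloor b_t/10\rfloor$ coordinates of a uniform word from a coset of $\mathcal C_t$ are then uniformly distributed.

A Hamming ball of radius $b_t/10$ has $V<2^{b_t/2}$ elements. By maximality, such balls around the subspace cover the cube, so $|\mathcal C_t|\le V$. Since $|\mathcal C_t|V<2^{b_t}$, some word $a_t$ has distance $d_t>b_t/10$ from $\mathcal C_t$.

*Tree and types.* Each node of stage $t<T$ has $2b_t$ equally likely children. The stage-1 node has the type of the block. A node of type $\sigma$ independently draws $s$ uniformly from $\mathcal C_t+\sigma a_t$, and its children receive the types

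$$(s_1,\dots,s_{b_t},\,1-s_1,\dots,1-s_{b_t}).$$

*Program.* Each node has a *scale* $x\in[0,1]$. At stage 1 this is the first-stage decision. A non-terminal node of stage $t$ has $Y_n=[0,(2b_t)^{-1/2}]^{2b_t}$ and zero cost, subject to

$$\sqrt{2b_t}\;y\in x\cdot\operatorname{conv}\{(\mathbf 1-s',s'):s'\in\mathcal C_t\},$$

where words are read as real $0$–$1$ vectors. This constraint is polyhedral in $(x,y)$. The $j$th child has scale $\sqrt{2b_t}\,y_j$. A leaf of type $\sigma$ and scale $x$ has no decision to make, and its cost is $\delta_T\sigma x$, where $\delta_T=(2b)^{-1/2}$.

Put $\delta_t=\delta_{t+1}d_t/(2b_t)$, so that $\delta_{t+1}/20\le\delta_t\le\delta_{t+1}$. By backward induction, a stage-$t$ node of type $\sigma$ has value

$$\frac{\delta_{t+1}x}{2b_t}\min_{s'\in\mathcal C_t}\sum_j\big[s_j(1-s'_j)+(1-s_j)s'_j\big]=\frac{\delta_{t+1}x}{2b_t}\operatorname{dist}(s,\mathcal C_t)=\delta_t\sigma x .$$

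As a function of the parent's decision, this has Lipschitz constant at most $\delta_T\sqrt{2b}=1$. The number of nodes at least doubles at each stage, which gives the bound on $\nu$. This proves a) and b), with $\delta=\delta_1$.

*Hiding.* Put $q_T=1$ and $q_t=(\lfloor b_t/10\rfloor+1)q_{t+1}$. We claim that the types of any fixed set of fewer than $q_t$ leaves below a stage-$t$ node have a law independent of that node's type. For $t=T$ the set is empty.

For $t<T$, at most $\lfloor b_t/10\rfloor$ children have $q_{t+1}$ or more of the chosen leaves below them. The types of these children depend on at most that many coordinates of $s$, so their joint law is the same for both cosets. By induction, the chosen leaves below any other child have a law independent of that child's type. The subtrees are independent given the children's types, so the claim follows.

Only leaf data depend on types, and the positions of sampled leaves are independent of types. Since $q_1=q$, this proves c). ■

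The final ingredient uses the duality between polynomial approximation and moment matching (Lepski, Nemirovski and Spokoiny 1999; Wu and Yang 2016). Because of Lemma 4.5 c), we need not match moments of order below $q$.

### 4.6 Lemma for Matching Moments

*Let $2\le q\le d$ be integers. Put $\Lambda=d/20$ and $\alpha=(q-1)^2/(6400d)$. There is a random pair $(\lambda,S)\in[\alpha,\Lambda]\times\{-1,1\}$ such that*

$$E[S\lambda]\ge\tfrac12E\lambda,\qquad E[S\lambda^j]=0\quad(q\le j\le d).$$

**Proof.** Write $k=q-1$, and let $\mathcal V$ be the span of $\lambda^k,\dots,\lambda^{d-1}$. We first show that the constant $1$ has distance at least $1/2$ from $\mathcal V$ in $C[\alpha,\Lambda]$. Otherwise some $f\in\mathcal V$ has $f(\alpha)>1/2$ and $|f|\le3/2$ on $[\alpha,\Lambda]$.

Bernstein's classical growth bound for a polynomial of degree at most $d$ gives, for complex $z$,

$$|f(z)|\le\tfrac32\max_\pm\big|\zeta\pm\sqrt{\zeta^2-1}\big|^d,\qquad \zeta=\frac{\Lambda+\alpha-2z}{\Lambda-\alpha}.$$

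On the circle $|z|=9\alpha$ we have $|\zeta-1|\le\theta:=40\alpha/\Lambda$. Therefore

$$\big|\zeta\pm\sqrt{\zeta^2-1}\big|\le e^{\operatorname{arccosh}(1+\theta)}\le e^{\sqrt{2\theta}}=e^{k/(2d)}.$$

The maximum principle applied to $f(z)/z^k$ yields $|f(\alpha)|\le\frac32(\sqrt e/9)^k<\frac12$, a contradiction.

By the Hahn–Banach and Riesz theorems, some signed measure $\mu$ on $[\alpha,\Lambda]$ has total variation $1$, annihilates $\mathcal V$, and has total mass at least $1/2$. Give $\lambda$ the law proportional to $|\mu|(d\lambda)/\lambda$, and put $S=(d\mu/d|\mu|)(\lambda)$. Then $E[S\lambda^{j+1}]=E\lambda\cdot\int\lambda^j\,d\mu$ for all $j\ge0$, which gives both assertions. ■

We can now prove the main result.

### 4.7 Theorem for Asymptotic Optimality at the Optimal Rate

*Fix $T\ge2$, and put*

$$\Psi(N,\varepsilon)=\min\Big\{\frac N{\varepsilon^2},\ \frac N{\varepsilon^{2T}\ln N}\Big\}.$$

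*There are positive constants $c_T,C_T,N_T$, depending only on $T$, with the following properties.*

*a) Under A1–A3, one can compute decisions $\hat y^K$ from the first $K$ sample paths so that $F(\hat y^K)\to F^*$ with probability one. In particular, with probability one, every accumulation point is optimal. Moreover $\hat y^K$ satisfies (3) whenever $0<\varepsilon\le1$ and $K\ge C_T\Psi(N,\varepsilon)$.*

*b) Suppose $N\ge N_T$ and $0<\varepsilon\le20^{-T}/5$. Every rule using at most $c_T\Psi(N,\varepsilon)$ paths violates (3) on some linear program that obeys A1–A3 and has decisions of dimension at most $\varepsilon^{-2}$.*

*Consequently, in the range of b), $K^*(T,N,\varepsilon)$ equals $\Psi(N,\varepsilon)$ up to factors depending only on $T$.*

**Proof.** a) Given $K$, consider the pathwise method and all versions of signed SD with admissible $m$ and $352\,Tm^TN/\ln N\le K$. Run the one with the smallest error bound in Lemma 4.4 or Theorem 4.3. Only finitely many $m$ are admissible, so the pathwise method is chosen for all large $K$. Lemma 4.4 gives convergence with probability one. Accumulation points are optimal because $F$ is lower semicontinuous.

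The pathwise bound is at most $\varepsilon LD$ once $K\ge49TN/\varepsilon^2$. Now put $m=\lceil(6T/\varepsilon)^2\rceil$, so that $144\le m\le37T^2/\varepsilon^2$. If $m$ is admissible, then

$$K\ge352\,T(37T^2)^T\frac{N}{\varepsilon^{2T}\ln N}$$

also suffices. If it is not, then $\ln N<88m^{T-1}$, and hence $N/\varepsilon^2\le88(37T^2)^{T-1}\Psi$. In both cases $C_T\Psi$ paths suffice.

b) Take $L=D=1$. Below, $o(1)$ refers to $N\to\infty$ with $T$ fixed, uniformly in $\varepsilon$.

*Parameters.* Put $b_{T-1}=b=\lfloor20^{-2T}\varepsilon^{-2}/2\rfloor$, so that $b\ge10$. If $T\ge3$, let $b_1=\dots=b_{T-2}$ be the largest integer $b'\le b$ with $(b')^{T-2}\le\max\{1,(\ln N)/b\}$. Either $b'=b$ or $b(2b')^{T-2}>\ln N$. For every $T\ge2$, the blocks of Lemma 4.5 therefore satisfy $\delta\ge20\varepsilon$, $q\ge2$, and

$$(13)\qquad \nu\le2^{T-1}\ln N,\qquad \frac q\nu\ge20^{-T}b,\qquad q\ge20^{-T}\min\{b^{T-1},\ln N\}.$$

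Let $M=\lfloor(N-1)/\nu\rfloor$. For large $N$ we have $M\ge N/(2\nu)\ge N/(2^T\ln N)$.

Apply Lemma 4.6 with $d=\max\{q,\lceil2\ln N\rceil\}$. Since $q-1\ge q/2$ and $d/(q-1)\le3\ln N$,

$$(14)\qquad \alpha\ge\frac q{76800}\min\Big\{1,\frac q{\ln N}\Big\},\qquad \frac\Lambda\alpha\le2880\ln^2N .$$

By (13) and (14), $M\alpha/2$ is at least $Nb\min\{1,b^{T-1}/\ln N\}$ times a positive constant depending on $T$. Thus $M\alpha/2\ge c_T\Psi$. It remains to rule out $K\le M\alpha/2$.

*Two random instances.* Draw $M$ independent copies $(\lambda_i,S_i)$ of the pair in Lemma 4.6. Attach $M$ blocks to the root, and give block $i$ the probability $\lambda_i/\sum_j\lambda_j$. Under hypothesis $\pm$, block $i$ has type $(1\pm S_i)/2$. The blocks are drawn independently given their types.

Let $Y_0=[0,1]$ and $c_0(x)=\delta(1-x)/2$. Every resulting instance obeys A1–A3, and its decisions have dimension at most $2b\le\varepsilon^{-2}$. Its objective is

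$$F(x)=\frac\delta2\pm\frac{\delta Z}2\,x,\qquad Z=\frac{\sum_iS_i\lambda_i}{\sum_i\lambda_i}.$$

Both sums in $Z$ have variance at most $M\Lambda E\lambda$. By Chebyshev's inequality, both lie within $ME\lambda/8$ of their means, except with probability at most $128\Lambda/(M\alpha)=o(1)$. In that event $Z\ge1/3$ and $\sum_i\lambda_i\ge7M\alpha/8$. Since $\delta\ge20\varepsilon$, an $\varepsilon$-optimal decision then lies below $1/2$ under hypothesis $+$ and above $1/2$ under hypothesis $-$.

*A test.* Suppose some rule satisfies (3) on all these instances with $K\le M\alpha/2$ paths. Independently for each $i$, observe a Poisson number of paths with mean $\lambda_i$ from block $i$. Given the instance and the total count, these observations in random order are independent sample paths. Since $M\alpha\to\infty$, there are at least $K$ of them with probability $1-o(1)$.

Apply the rule to the first $K$ paths and compare its output with $1/2$. This tests the two hypotheses, and the two error probabilities sum to at most $1/2+o(1)$.

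*No such test exists.* Under each hypothesis, the observations from different blocks are independent. Let $\mathcal Q_\sigma^j$ be the law of $j$ paths from a random block of type $\sigma$. On the event that a block yields $j$ paths, the laws of its observation under the two hypotheses differ by

$$E\Big[S\,\frac{e^{-\lambda}\lambda^j}{j!}\Big]\,(\mathcal Q_1^j-\mathcal Q_0^j).$$

For $j<q$ this vanishes by Lemma 4.5. For $j\ge q$, expand $e^{-\lambda}$ in its power series. All terms of total degree at most $d$ vanish by Lemma 4.6. The total variation distance for one block is therefore at most

$$\sum_{i+j>d}\frac{\Lambda^{i+j}}{i!\,j!}=\sum_{l>d}\frac{(2\Lambda)^l}{l!}\le\sum_{l>d}\Big(\frac e{10}\Big)^l\le e^{-d}\le N^{-2}.$$

For all blocks together it is at most $1/N$. The error probabilities of any test thus sum to at least $1-1/N$. This is a contradiction for $N\ge N_T$. ■

### 4.8 Remarks on the analysis

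*Solving the sample mean problem does not attain this rate.* Take $T=2$ and $M\ge100$ equally likely stage-1 nodes. The root chooses $x\in[0,1]$ at cost $2\varepsilon x$, where $\varepsilon\le1/16$. Each stage-1 node chooses $y$ with $|y|\le x/2$, and the terminal cost is $y$ or $-y$ with equal probability. Then $L=D=1$ and $F(x)=2\varepsilon x$.

The sample mean objective is $x(2\varepsilon-U/2)$, where $U=K^{-1}\sum_i|B_i|$ and $B_i$ is the sum of the signs observed at node $i$. With $\mu=K/M$ we have $EB_i^2=\mu$ and $EB_i^4\le\mu+3\mu^2$. Hölder's inequality gives $EU\ge(1+3\mu)^{-1/2}$, and bounded differences give $\operatorname{Var}U\le1/K$.

If $100\le K\le M/(256\varepsilon^2)$, then $EU\ge8\varepsilon$, and

$$\Pr\{U\le EU/2\}\le4/K+12/M\le0.16 .$$

With probability at least $0.84$, the sample mean problem therefore chooses $x=1$, whose error is $2\varepsilon$.

*Scope.* Theorem 4.7 concerns the procedures of Section 3, and gives no rate for the original MSD iteration. Unlike MSD, these procedures use the bounds $N$, $L$ and $D$. The guarantee covers the first-stage decision, and it gives convergence to a single point when that optimum is unique. The lower bound uses dimensions that grow as $\varepsilon$ decreases. Our constants are very large: signed SD is admissible only when $\ln N>10^4$. The result identifies the order of the sample complexity and makes no claim about practical running times.

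## 5 Conclusions

For convex programs satisfying A1–A3 with a fixed horizon, we have strengthened asymptotic first-stage optimality from sample paths to a finite-sample guarantee. Its order cannot be improved for large trees and small errors. There are two regimes. When $\varepsilon$ is below a threshold of order $(\ln N)^{-1/(2T-2)}$, the required number of paths has order $N/\varepsilon^2$. Above that threshold it has order $N/(\varepsilon^{2T}\ln N)$, and signed cuts from small subtrees attain it.

The sharp dependence of the constants on $T$ remains open, as does the optimal rate when the dimension of the decisions is fixed.
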